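\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Cube-Root Law for Pragmatic Causal Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinney and Watson (2020) prove that, for Lebesgue almost every confounded distribution, grouping the $m$ values of a cause by observational expected utility never mixes optimal and suboptimal interventions. However, their grouping typically has $m$ cells, and so saves no experiments. We strengthen their theorem to a much coarser grouping. For every utility function and every finite confounder, $m^{1/3+o(1)}$ cells suffice outside a set of vanishing measure. For an effect with $n$ values we determine the optimal exponent $\theta_n$. It equals $1/3$ when $n=2$ and is of order $n^{-1/2}$ in general. No method attains a smaller exponent, even if it chooses its experiments adaptively.
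\end{abstract}

\noindent\textbf{Keywords:} Causal Feature Learning; Coarse-Graining; Expected Utility; Large Deviations.

\section{Introduction}
A scientist who faces a very large number of possible interventions can rarely try them all. Passive observations are cheaper, but they may be confounded. It is therefore natural to ask how far observations can shrink the set of experiments that must be run.

\citet{chalupka2015,chalupka2016,chalupka2017} address this question with their causal coarsening theorems, according to which observationally equivalent values of a cause are almost always causally equivalent. \citet{kinney2020} adapt the idea to an agent with a utility function. Their method, \emph{pragmatic causal feature learning} (PCFL), groups values by observational expected utility and then runs one experiment per group. Their main theorem says that this fails only on a Lebesgue null set of distributions. None of these theorems bounds the number of groups. \citet{huang2025}, who extend the causal coarsening theorem to binned continuous variables, point out this gap. They use a regularity lemma to obtain partitions that are approximately homogeneous on average, but such partitions need not isolate an optimal intervention.

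Two other lines of work are close to ours. \citet{zhang2017} discard the arms of a bandit using worst-case causal bounds in the style of \citet{manski1990}. In the present setting such bounds may discard nothing. Ordinal optimization \citep{ho1992,chin2019} and the theory of concomitants \citep{david1977} ask how well a ranking by a noisy proxy locates good candidates. There the candidates are independent and identically distributed. Here the discrepancy comes from a confounder shared by all candidates, and each candidate has its own utilities.

We prove a coarsening theorem that controls the number of cells, in the same model and under the same measure as Kinney and Watson's theorem. It implies their result. In exchange for a vanishing probability of failure, which is unavoidable, it reduces the number of experiments from $m$ to $m^{\theta_n+o(1)}$, where $\theta_n\le 1/3$. We also prove that the exponent $\theta_n$ cannot be lowered. To our knowledge, no sublinear bound was previously available.

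Sect.~\ref{sec:pcfl} reviews PCFL, and Sect.~\ref{sec:problem} explains why a measure zero guarantee cannot deliver savings. Sect.~\ref{sec:main} states the main results. Sect.~\ref{sec:alg} turns them into an algorithm, Sect.~\ref{sec:example} works through a binary effect, and Sect.~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Pragmatic Causal Feature Learning}\label{sec:pcfl}
Let the cause $C$, the effect $E$ and the hidden confounder $Z$ have ranges $\{c_1,\dots,c_m\}$, $\{e_1,\dots,e_n\}$ and $\{z_1,\dots,z_w\}$, where $m,n\ge2$ and $w\ge1$. The graph has edges $Z\to C$, $Z\to E$ and $C\to E$. Setting $C$ to $c_j$ by intervention therefore gives $p(e_i|\hat c_j)=\sum_l p(e_i|c_j,z_l)p(z_l)$. We write $\PP$ for Lebesgue measure on the simplex of joint distributions $p(C,Z,E)$, normalized to have mass one.

Fix an arbitrary real utility function $u(c,e)$, and put
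\[
O_j=\sum_i u(c_j,e_i)\,p(e_i|c_j),\qquad I_j=\sum_i u(c_j,e_i)\,p(e_i|\hat c_j),\qquad \eta=\max_j I_j .
\]
We call $c_j$ \emph{optimal} if $I_j=\eta$. Kinney and Watson work with two relations.
\begin{quote}
\textbf{Pragmatic Causal Equivalence}: $c_j\sim_{pc}c_{j'}$ iff both values are optimal or neither is.

\textbf{Observational Pragmatic Causal Equivalence}: $c_j\sim_{opc}c_{j'}$ iff $O_j=O_{j'}$.
\end{quote}
The corresponding coarsenings of $C$ are $C^{pc[E]}$ and $C^{opc[E]}$. Call a coarsening of $C$ \emph{adequate} if the range of $C^{pc[E]}$ is a quotient set of its range. Equivalently, none of its cells contains both an optimal and a suboptimal value. From an adequate coarsening one recovers $C^{pc[E]}$ with one intervention per cell.

\begin{proposition}[\citealp{kinney2020}, Prop.~2]\label{prop:kw}
The set of joint distributions for which $C^{opc[E]}$ is not adequate has $\PP$-measure zero.
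\end{proposition}

\section{A Problem for Pragmatic Causal Feature Learning}\label{sec:problem}
Suppose that a physician must choose among $m$ treatment plans and cares only about recovery. Two plans almost never have exactly the same observed recovery rate, so PCFL tells her to test all $m$ of them. One might hope that a cleverer grouping would do better with the same guarantee. It cannot. Call $c_j$ \emph{flat} if $u(c_j,\cdot)$ is constant.

\begin{proposition}\label{prop:null}
\emph{(a)} For almost every joint distribution, two distinct values of $C$ are $\sim_{opc}$-equivalent iff they are flat and have the same utility, and the optimal values form exactly one $\sim_{opc}$-class.

\emph{(b)} Let $w\ge2$, and let $u$ be a nonconstant function of $E$ alone. If a measurable rule assigns a coarsening of $C$ to each $p(C,E)$ and is adequate almost everywhere, then its coarsening has $m$ cells almost everywhere.
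\end{proposition}

A general theorem that saves experiments must therefore tolerate a set of failures of small positive measure. The question is how many cells are then needed.

\section{Optimistic Causal Feature Learning}\label{sec:main}
Our proposal is to merge the values that look unpromising even when they are given the benefit of the doubt. Let $u_j^*=\max_i u(c_j,e_i)$. For $r\ge0$, define the \emph{optimistic utility}
\[
U_j(r)=e^{-r}O_j+(1-e^{-r})\,u_j^* .
\]
Mixing in the best case recalls the criterion of \citet{hurwicz1951}, and optimistic indices are standard in bandit problems \citep{lai1985}. Given scores $s_1,\dots,s_m$ and an integer $k$, we coarsen as follows.
\begin{quote}
\textbf{Shortlist Coarsening}: Give each $\sim_{opc}$-class the largest score of its members. Keep $k$ classes with the highest scores, breaking ties arbitrarily, and merge all remaining classes, if any, into one cell.
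\end{quote}
The result has at most $k+1$ cells.

The right choice of $k$ is governed by two convex functions on the probability simplex $\Delta\subset\mathbb R^n$. Let $Q$ be uniform on $\Delta$, let $q^0$ be the center of $\Delta$, and let $\Lambda(\xi)=\log\EE e^{\ip{\xi}{Q}}$. For $q$ in the relative interior of $\Delta$, put
\[
\Lambda^*(q)=\sup_{\xi\in\mathbb R^n}\{\ip{\xi}{q}-\Lambda(\xi)\},\qquad B(q)=-\sum_{i=1}^n\log(nq_i).
\]
These are the entropic barrier \citep{bubeck2015} and the logarithmic barrier of the simplex. Informally, $e^{-w\Lambda^*(q)}$ is the chance that a value of $C$ \emph{produces} an effect distribution near $q$, while $e^{-wB(q)}$ is the chance that it \emph{appears} to do so. Define
\[
\vartheta(q)=1-\frac{B(q)}{\Lambda^*(q)},\qquad \theta_n=\sup_{q\ne q^0}\vartheta(q).
\]
Our main result follows.

\begin{proposition}\label{prop:main}
Let $m,n,w$ and $u$ be arbitrary, and let $\delta\in(0,1)$. Put $\kappa=\lceil\log(5/\delta)\rceil$, $r=80n\kappa^2/\sqrt w$ and $A=200n^2\kappa^2$. Suppose that
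\[
k\ \ge\ \min\Big\{m^{\theta_n}e^{4A\sqrt{\log m}},\ e^{2Aw}\Big\}.
\]
Then, outside a set of joint distributions of $\PP$-measure at most $\delta$, the shortlist coarsening is adequate for every choice of scores $s_j\in[U_j(r),U_j(2r)]$.
\end{proposition}

For fixed $n$, taking $\delta=\exp(-(\log m)^{1/5})$ gives $m^{\theta_n+o(1)}$ cells and a vanishing measure of failures, uniformly in $u$ and $w$. If $n$, $w$ and $\delta$ are all fixed, the number of cells does not grow with $m$ at all. Moreover, $C^{opc[E]}$ refines the shortlist coarsening, so it is adequate whenever the latter is. Letting $\delta\to0$ therefore recovers Prop.~\ref{prop:kw}.

The exponent is optimal. By a \emph{procedure} we mean a possibly randomized method that knows $m,n,w,u$ and the exact distribution $p(C,E)$. It chooses interventions one at a time, learns $p(E|\hat c_j)$ exactly from each, and finally names a value of $C$. By standard exponential family theory, every interior $q$ equals $\nabla\Lambda(v)$ for some $v\in\mathbb R^n$.

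\begin{proposition}\label{prop:sharp}
Fix $n$ and $q=\nabla\Lambda(v)\ne q^0$. Let $u(c_j,e_i)=v_i$, and let $m\to\infty$ with $w/\log m\to1/\Lambda^*(q)$. For every $\varepsilon\in(0,\vartheta(q))$:

\emph{(a)} some coarsening computed from $p(C,E)$ is adequate and has at most $m^{\vartheta(q)+\varepsilon}$ cells, with probability tending to one;

\emph{(b)} every procedure that makes at most $m^{\vartheta(q)-\varepsilon}$ interventions names an optimal value with probability tending to zero.
\end{proposition}

An adequate coarsening yields a successful procedure with one intervention per cell. Thus part (b) shows that Prop.~\ref{prop:main} fails for every exponent below $\theta_n$, whatever observational coarsening is used. Finally, we estimate the exponent.

\begin{proposition}\label{prop:theta}
We have $\vartheta(q)>0$ for all interior $q\neq q^0$, and
\[
\max\Big\{\frac1{n+1},\frac1{16\sqrt n}\Big\}\ \le\ \theta_n\ \le\ \min\Big\{\frac13,\frac2{\sqrt n}\Big\}.
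\]
In particular, $\theta_2=1/3$.
\end{proposition}

\section{An Algorithm for Optimistic Causal Feature Learning}\label{sec:alg}
If utility depends on $E$ alone, then ranking by $U_j(r)$ is the same as ranking by $O_j$. The agent simply keeps the $k$ values that look best. For general utilities the scores depend on $w$, which the agent does not observe. However, $w$ can be read off the marginal distribution of $C$, as in Alg.~\ref{alg}.

\begin{algorithm}[h]
\caption{Optimistic causal feature learning}\label{alg}
\textbf{input}: $p(C,E)$, $u$, $\delta$ \qquad \textbf{output}: a binary coarsening of $C$
\begin{algorithmic}[1]
\State $\hat w\gets\big[n\big(m\sum_jp(c_j)^2-1\big)\big]^{-1}$
\State $s_j\gets U_j\big(120n\kappa^2/\sqrt{\hat w}\big)$ for each $j$
\State Form the shortlist coarsening with $k=\lceil m^{\theta_n}e^{4A\sqrt{\log m}}\rceil$
\State Intervene on one member of each kept class and compute its $I_j$
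\State Return the best kept class and its complement
\end{algorithmic}
\end{algorithm}

At the end of Appendix C we check that these scores lie in the intervals of Prop.~\ref{prop:main} except with probability $O(1/m)$, where the implied constant is absolute. By Props.~\ref{prop:null}(a) and \ref{prop:main}, the algorithm returns $C^{pc[E]}$ with probability at least $1-\delta-O(1/m)$. In line 3 one may replace $\theta_n$ by its upper bound from Prop.~\ref{prop:theta}.

\section{A Worked Example}\label{sec:example}
Return to the physician, for whom $n=2$. Up to a positive affine transformation, her utility is $v=(a,-a)$ for any $a>0$. With $\mathcal L(a)=\coth a-1/a$, the point $q=\nabla\Lambda(v)$ satisfies
\[
\Lambda^*(q)=a\mathcal L(a)-\log\frac{\sinh a}{a},\qquad B(q)=-\log\big(1-\mathcal L(a)^2\big).
\]
Prop.~\ref{prop:sharp} says that she needs $m^{\vartheta(q)+o(1)}$ experiments, with the following rounded values.
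\begin{center}
\begin{tabular}{||c|c|c|c|c|c||}\hline
$a$ & 100 & 10 & 5 & 2 & 1\\\hline
$\lim w/\log m$ & .23 & .50 & .77 & 2.09 & 6.60\\\hline
$\vartheta(q)$ & .089 & .168 & .216 & .289 & .320\\\hline
\end{tabular}
\end{center}
The exponent tends to $1/3$ as $a\to0$. PCFL has exponent $1$ in every column.

\section{Discussion and Conclusion}\label{sec:disc}
Under the measure that Kinney and Watson use to justify PCFL, confounded observations eliminate all but $m^{\theta_n+o(1)}$ interventions, and in general they can do no better. Three qualifications are in order. First, the constants in Prop.~\ref{prop:main} are large, so the result concerns growth rates and does not recommend a numerical shortlist size. Second, like Prop.~\ref{prop:kw}, it assumes exact probabilities. We count distinct interventions and not samples. Third, a bound of positive measure depends on the reference measure more than a null set does. We use Lebesgue measure on joint distributions, and make no claim about the exponent under Lebesgue measure on conditional probability tables. There is some robustness. A prior with density at most $D$ relative to $\PP$ gives failure probability at most $D\delta$, so the bound $m^{\theta_n+o(1)}$ survives whenever $\log D=o((\log m)^{1/4})$. Finding the exponents for structured priors would be a natural next step.

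\section*{Appendix A: Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the $L^s(\PP)$ norm, and $\mathbf 1_i$ for the $i$th unit vector. Realize $\PP$ by taking $p(c_j,z_l,e_i)$ proportional to independent standard exponential variables $G_{jli}$. We call $G_j=(G_{jli})_{l,i}$ \emph{row} $j$. Put
\[
\gamma_l=p(z_l),\quad Q_{jl}=p(E|c_j,z_l),\quad X_j=p(E|c_j),\quad T_{ji}=\sum_lG_{jli},\quad \tau_j=\sum_iT_{ji}.
\]
With $u_j=u(c_j,\cdot)$, we have $O_j=\ip{u_j}{X_j}$ and $I_j=\sum_l\gamma_l\ip{u_j}{Q_{jl}}$. The usual properties of gamma and Dirichlet variables give two facts.
\begin{itemize}
\item[(D1)] The vectors $\gamma$, $p(C|z_l)$ and $Q_{jl}$, over all $j$ and $l$, are mutually independent. They are symmetric Dirichlet with parameters $mn$, $n$ and $1$, respectively.
\item[(D2)] The $T_{ji}$ are independent Gamma$(w)$ variables. The vectors $(G_{jli}/T_{ji})_l=p(Z|c_j,e_i)$ are uniform, mutually independent, and independent of $T$. The $X_j$ are independent symmetric Dirichlet vectors with parameter $w$, and are independent of the $\tau_j$.
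\end{itemize}
We also use the following classical results.
\begin{itemize}
\item[(L1)] Marginals of log-concave functions are log-concave. Hence so are affine images of log-concave laws, and survival functions of real log-concave variables \citep{prekopa1973}.
\item[(L2)] If $Y\ge0$ is log-concave, then $\EE Y^s\le s!\,(\EE Y)^s$ for integers $s\geq1$ \citep{barlow1963}.
\item[(L3)] The mean of a nonnegative affine function over an $N$-dimensional convex body is at least its maximum divided by $N+1$. This is Minkowski's centroid inequality.
\item[(L4)] A real log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ \citep{lovasz2007}. Since it is unimodal, a shift by $y$ changes it by at most $|y|/\sigma$ in total variation.
\end{itemize}

\section*{Appendix B: Proof of Proposition \ref{prop:null}}
\begin{proof}
(a) For flat $c_j$, both $O_j$ and $I_j$ equal the constant $u_j^*$. The remaining $O_j$ are independent and atomless by (D2). The remaining $I_j$ are independent and atomless given $\gamma$, by (D1). So almost surely all ties, among the $O_j$ or among the $I_j$, are between flat values with the same utility.

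(b) Write $u_j=v$. Fix a strictly positive $p(C,E)$ and an index $j$. We approximate the extremal model behind Manski's bounds. Choose interior points $q^\pm\in\Delta$ with $\ip v{q^-}<O_{j'}<\ip v{q^+}$ for all $j'$. For small $\alpha>0$, set $p(c_j,z_l,\cdot)=\alpha q^+$ for $l\ge2$, and place the rest of $p(c_j,\cdot)$ on $z_1$. For $j'\ne j$, set $p(c_{j'},z_1,\cdot)=\alpha q^-$, and spread the rest of $p(c_{j'},\cdot)$ evenly over $z_2,\dots,z_w$. As $\alpha\to0$,
\[
I_j-I_{j'}\to p(c_j)\big(O_j-\ip v{q^-}\big)+(1-p(c_j))\big(\ip v{q^+}-O_{j'}\big)>0 .
\]
Thus $c_j$ is the unique optimal value on a nonempty open set of extensions of $p(C,E)$. By (D2), this set has positive conditional probability. A rule that places $c_j$ in a cell with another value therefore fails with positive conditional probability. Integrating over $p(C,E)$ proves the claim.
\end{proof}

\section*{Appendix C: Proof of Proposition \ref{prop:main}}
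The proposition is immediate if all values are flat, so assume otherwise. Let $J$ be the almost surely unique index that maximizes $I_j$ among the non-flat values. It is a function of $\gamma$ and the $Q_{jl}$. By (D1), conditionally on these variables, the quantities
\[
b_l=m\,p(c_J|z_l),\qquad l=1,\dots,w,
\]
are independent, and each is $m$ times a Beta$(n,(m-1)n)$ variable. They have mean one, and
\begin{equation}\label{eq:b}
\EE b_l^s=\prod_{h=0}^{s-1}\frac{m(n+h)}{mn+h}\le s!\,.
\end{equation}
The first lemma shows that an amount of optimism independent of $m$ is enough to protect $c_J$.

\begin{lemma}\label{lem:cover}
If $\kappa$ is an integer with $2\le\kappa\le m$, and $r=80n\kappa^2/\sqrt w$, then $\PP(U_J(r)<I_J)\le3e^{-\kappa}$.
\end{lemma}
\begin{proof}
If $w=1$ then $O_J=I_J$, so let $w\ge2$. Put $Y_l=\gamma_l(u_J^*-\ip{u_J}{Q_{Jl}})$ and $a_l=Y_l/(u_J^*-I_J)$. Then $a_l\ge0$ and $\sum_la_l=1$. By Bayes' rule,
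\begin{equation}\label{eq:ratio}
\frac{u_J^*-O_J}{u_J^*-I_J}=\frac{\sum_la_lb_l}{m\,p(c_J)} .
\end{equation}
We have $U_J(r)\ge I_J$ iff this ratio is at most $e^r$.

\emph{Step 1: the weights $a_l$ are spread out.} Let $\mathcal F$ be generated by $\gamma,I_1,\dots,I_m$. Given $\mathcal F$, the index $J$ is fixed and $(Q_{Jl})_l$ is uniform on a hyperplane section of $\Delta^w$. Fix $l\ne l'$, and condition also on the other $Q_{Jl''}$. Then $Y_l+Y_{l'}$ has a fixed value $y$, and $(Q_{Jl},Q_{Jl'})$ is uniform on a convex body of dimension $2n-3$. Let $d=u_J^*-\min_iu(c_J,e_i)$. On this body the maxima of $Y_l$ and $Y_{l'}$ are $\min(y,\gamma_ld)$ and $\min(y,\gamma_{l'}d)$. By (L3), the mean of $Y_{l'}$ is at least
\[
\frac{\min(y,\gamma_{l'}d)}{2n}\ \ge\ \frac{\gamma_{l'}}{\gamma_l+\gamma_{l'}}\cdot\frac{\min(y,\gamma_ld)}{2n}.
\]
It follows that
\[
\EE[a_{l'}|\mathcal F]\ge\frac{\gamma_{l'}}{\gamma_l+\gamma_{l'}}\cdot\frac{\EE[a_l|\mathcal F]}{2n},
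\]
which also holds for $l'=l$. Jensen's inequality gives $\sum_{l'}\gamma_{l'}/(\gamma_l+\gamma_{l'})\ge1/(\gamma_l+|\gamma|^2)$. Summing over $l'$, we obtain
\[
\EE[a_l|\mathcal F]\le2n(\gamma_l+|\gamma|^2).
\]
Since $2\kappa\le mn$, we have $\EE\gamma_l^{2\kappa}=\prod_{h=0}^{2\kappa-1}\frac{mn+h}{mnw+h}\le(2/w)^{2\kappa}$. Hence $\|\gamma_l+|\gamma|^2\|_\kappa\le6/w$. Given $\mathcal F$, the variable $a_l$ is log-concave by (L1), so (L2) gives $\|a_l\|_\kappa\le12n\kappa/w$. Minkowski's inequality in $L^{\kappa/2}$ then gives $\||a|\|_\kappa\le12n\kappa/\sqrt w$. By Markov's inequality, $|a|\le33n\kappa/\sqrt w$ except with probability $e^{-\kappa}$.

\emph{Step 2: the numerator.} By \eqref{eq:b}, $\EE e^{s(b_l-1)}\le e^{-s}/(1-s)\le e^{s^2}$ for $0\le s\le1/2$. The $b_l$ are independent of $a$, so
\[
\EE\exp\Big(\sum_l\frac{a_l(b_l-1)}{2|a|}\Big)\le e^{1/4}.
\]
Except with probability $e^{-\kappa}$, then, $\sum_la_lb_l\le1+2(\kappa+\frac14)|a|$. On the event of Step 1, this is at most $\exp(75n\kappa^2/\sqrt w)$.

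\emph{Step 3: the denominator.} By (D1), $p(c_J)$ has the same law as $p(c_1)$. Also $\tau_1$ is Gamma$(nw)$ and $\EE[\tau_1|p(c_1)]=mnw\,p(c_1)$. Jensen's inequality gives $\EE e^{-s\,mnw\,p(c_1)}\le(1+s)^{-nw}$ for $s\ge0$. Take $s=e^\rho-1$ with $\rho=\kappa/\sqrt w$, and use $e^{-\rho}\ge(2-\rho)/(2+\rho)$. Then
\[
\PP\big(m\,p(c_J)\le e^{-\rho}\big)\le e^{-nw(e^{-\rho}-1+\rho)}\le e^{-nw\rho^2/(2+\rho)}\le e^{-\kappa}.
\]
Outside the three exceptional events, \eqref{eq:ratio} is at most $\exp((75n\kappa^2+\kappa)/\sqrt w)\le e^r$.
\end{proof}

The second lemma compares the chance of looking good with the chance of being good.

\begin{lemma}\label{lem:tails}
Let $c_j$ be non-flat, let $\rho\ge0$ and $t<u_j^*$, and fix any value of $\gamma$. Put $y=-\log\PP(U_j(\rho)\ge t)$, which is unconditional, and $L=-\log\PP(I_j\ge t\,|\,\gamma)$. Then
\[
\sqrt{(1-\theta_n)L}\le\sqrt y+n\rho\sqrt w+1\qquad\text{and}\qquad L\le y+nw(\rho+2).
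\]
\end{lemma}
\begin{proof}
Write $v=u_j$, and relabel so that $v_1=u_j^*$. Define $t'<v_1$ by $t=e^{-\rho}t'+(1-e^{-\rho})v_1$. Then $e^{-y}=\PP(O_j\ge t')$.

\emph{Step 1: there is an interior $q$ with $\ip vq\ge t'$ and $wB(q)\le y$.} This is the known Chernoff bound for Dirichlet sums (\citealp{riou2020}; \citealp{tiapkin2022}, Lemma D.1), whose proof we include. If $t'\le\ip v{q^0}$, take $q=q^0$. Otherwise, for $0\le s<1/(v_1-t')$,
\[
e^{-y}=\PP\Big(\sum_i(v_i-t')T_{ji}\ge0\Big)\le\prod_i\big(1-s(v_i-t')\big)^{-w}.
\]
The right side decreases at $s=0$ and diverges at the other endpoint, so it has an interior minimizer $s$. Put $q_i=1/[n(1-s(v_i-t'))]$. Stationarity gives $\sum_iq_i(v_i-t')=0$. Since $\sum_iq_i(1-s(v_i-t'))=1$, we get $q\in\Delta$ and $\ip vq=t'$. The displayed bound equals $e^{-wB(q)}$.

\emph{Step 2: the cost of optimism.} Let $q(s)=e^{-s}q+(1-e^{-s})\mathbf 1_1$ and $q'=q(\rho)$, so that $\ip v{q'}\ge t$. Then $\frac{d}{ds}B(q(s))=n-1/q_1(s)\le n$. Now $B(q)=\sum_i\psi(nq_i)$, where $\psi(x)=x-1-\log x\ge0$, and $\psi(x)\ge(1-1/x)^2/2$ for $x\ge1$. So the derivative is also at most $n\sqrt{2B(q(s))}$. Integrating the two bounds gives
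\begin{equation}\label{eq:cost}
wB(q')\le y+nw\rho,\qquad \sqrt{wB(q')}\le\sqrt y+n\rho\sqrt w .
\end{equation}

\emph{Step 3: the second claim.} If $(Q_{jl})_i\le q_i'$ for all $l$ and all $i\ge2$, then $I_j\ge t$. For each $l$ this event has probability
\[
(n-1)!\prod_{i\ge2}q'_i\ \ge\ (n-1)!\,n^{-n}e^{-B(q')}\ \ge\ e^{-2n-B(q')}.
\]
Hence $L\le2nw+wB(q')$, and \eqref{eq:cost} applies.

\emph{Step 4: the first claim.} We may assume $L>1$. We use a reverse Chernoff bound for log-concave laws, of the kind proved by \citet{brazitikos2024}. Given $\gamma$, the logarithm of the survival function of $I_j$ is concave by (L1). It has a supporting line at $t$ with some slope $-h<0$. So $I_j$ is stochastically dominated by $t-L/h$ plus an exponential variable of rate $h$. For $s=h(1-1/L)$, this gives
\[
\log\EE[e^{sI_j}|\gamma]\le st-(L-1)+\log L .
\]
On the other hand, the definition of $\Lambda^*$ gives
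\[
\log\EE[e^{sI_j}|\gamma]=\sum_l\Lambda(s\gamma_lv)\ge\sum_l\big(s\gamma_l\ip v{q'}-\Lambda^*(q')\big)\ge st-w\Lambda^*(q').
\]
Therefore $w\Lambda^*(q')\ge L-1-\log L\ge(\sqrt L-1)^2$. Combine this with $(1-\theta_n)\Lambda^*(q')\le B(q')$ and \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
If $k\ge m$, nothing is merged and Prop.~\ref{prop:null}(a) applies. Assume $k<m$. The hypothesis on $k$ then gives $2\le\kappa\le m$. Put
\[
M=\min\big\{m^{\theta_n}e^{2A\sqrt{\log m}+A^2},\ e^{Aw}\big\}.
\]
We claim that $k\ge7\kappa M$. This is clear if $k\ge e^{2Aw}$. Otherwise $m>k\ge m^{\theta_n}e^{4A\sqrt{\log m}}$. This forces $A\le\sqrt{\log m}$, and so $k\ge Me^{A\sqrt{\log m}}\ge7\kappa M$.

In the rest of the proof, sums run over non-flat $j$. Let $N$ count the non-flat $j$ with $U_j(2r)\ge\eta$. We show that
\begin{equation}\label{eq:count}
\PP(N>6\kappa M)\le2e^{-\kappa}.
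\end{equation}
This is trivial if there are at most $2\kappa M$ non-flat values. Otherwise, by continuity, there is a deterministic $t$ such that the numbers $P_j=\PP(U_j(2r)\ge t)$ sum to $2\kappa M$. Let $P'_j=\PP(I_j\ge t|\gamma)$. Lemma \ref{lem:tails} with $\rho=2r$ gives
\[
P_j\le\frac1m+e^{2A\sqrt{\log m}+A^2}(P_j')^{1-\theta_n},\qquad P_j\le e^{Aw}P_j'.
\]
Here we used that $P_j=0$ if $t\ge u_j^*$, and that $y<\log m$ if $P_j>1/m$. If $\sum_jP_j'<\kappa$, these bounds and H\"older's inequality would give $\sum_jP_j\le1+\kappa M<2\kappa M$. So $\sum_jP'_j\ge\kappa$ for every $\gamma$. The $I_j$ are independent given $\gamma$, and hence $\PP(\eta<t)\le e^{-\kappa}$.

By (D2), the events $\{U_j(2r)\ge t\}$ are independent. If $N_t$ of them occur, then $\EE e^{N_t}\le e^{2(e-1)\kappa M}$, so $\PP(N_t>6\kappa M)\le e^{-\kappa}$. Since $N\le N_t$ when $\eta\ge t$, this proves \eqref{eq:count}.

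By \eqref{eq:count} and Lemma \ref{lem:cover}, outside a set of measure $5e^{-\kappa}\le\delta$ we have both $N\le6\kappa M$ and $U_J(r)\ge I_J$. We may also assume the conclusion of Prop.~\ref{prop:null}(a). The optimal class is then either $\{c_J\}$ or a class of flat values, and in both cases its score is at least $\eta$. A flat value has score $I_j\le\eta$, so at most one flat class has score at least $\eta$. In total, at most $N+1\le k$ classes have score at least $\eta$. The optimal class is therefore kept, and the coarsening is adequate.
\end{proof}

\paragraph{The estimate of $w$.} Let $\bar\tau$ and $\hat\sigma^2=m^{-1}\sum_j(\tau_j-\bar\tau)^2$ be the empirical mean and variance of all $m$ variables $\tau_j$. These variables are independent Gamma$(nw)$, and
\[
\frac{w}{\hat w}=\frac{\hat\sigma^2/(nw)}{(\bar\tau/(nw))^2}.
\]
Their standardized fourth moment is $3+6/(nw)\le6$. By Chebyshev's inequality, $w/\hat w\in[4/9,16/9]$ except with probability $O(1/m)$. On this event $120n\kappa^2/\sqrt{\hat w}\in[r,2r]$, as Sect.~\ref{sec:alg} requires.

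\section*{Appendix D: Proof of Proposition \ref{prop:sharp}}
We use Cram\'er's theorem \citep[Thm.~2.2.30]{dembo1998}. It says that the mean of $w$ independent copies of $Q$ lies in a set $F$ with probability at most $\exp(-w(\inf_F\Lambda^*-o(1)))$ if $F$ is closed, and at least $\exp(-w(\inf_F\Lambda^*+o(1)))$ if $F$ is open. We also use $\vartheta(q)\le1/3$, which is proved independently in Appendix E.

\begin{proof}
Write $\vartheta=\vartheta(q)$, $t=\ip vq$, $\bar Q_j=w^{-1}\sum_lQ_{jl}$ and $\bar I_j=\ip v{\bar Q_j}$. No value is flat, so $c_J$ is the unique optimal value. Fix a small $\alpha>0$. Constants in $O(\cdot)$ may depend on $n$ and $v$. Let
\[
\mathcal N=\{x\in\Delta:|\log(x_i/q_i)|\le\alpha\text{ for all }i\},\qquad\mathcal C=\{j:X_j\in\mathcal N\}.
\]
Call $j$ \emph{marked} if $j\in\mathcal C$ and $\bar I_j\ge t-\alpha$. This depends only on row $j$. By Stirling's formula, the density of $X_j$ is $e^{-wB(x)}$ times a constant $e^{o(w)}$. Hence
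\begin{equation}\label{eq:C}
\PP(X_j\in\mathcal N)=e^{-w(B(q)+O(\alpha)+o(1))},\qquad\EE|\mathcal C|=m^{\vartheta+O(\alpha)+o(1)}.
\end{equation}

\emph{Step 1: $J$ is marked with probability tending to one.} We have $\operatorname{Var}(w\gamma_l)\le1/m$ and $w=O(\log m)$. So $\max_l|w\gamma_l-1|$ and $\max_j|I_j-\bar I_j|$ tend to zero in probability.

Fix $\beta>0$. Moving $q$ slightly toward $q^0$ gives a point $q'$ with $\ip v{q'}>t-\beta$ and $\Lambda^*(q')<\Lambda^*(q)$. By Cram\'er's theorem, $m\PP(\bar I_1>t-\beta)\to\infty$. The $\bar I_j$ are independent, so with probability tending to one $\max_j\bar I_j>t-\beta$ and $\bar I_J\ge t-2\beta$.

The Hessian of $\Lambda$ is a covariance matrix on $\Delta$, so it is at most the identity. Therefore
\[
\Lambda^*(x)\ge\Lambda^*(q)+\ip v{x-q}+|x-q|^2/2 .
\]
Thus $\Lambda^*\ge\Lambda^*(q)+\beta$ on the closed set $\{x:\ip vx\ge t-2\beta,\ |x-q|^2\ge6\beta\}$. By Cram\'er's theorem and a union bound, with probability tending to one no $\bar Q_j$ lies in this set. As $\beta$ is arbitrary, $\bar Q_J\to q$ in probability.

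Finally, $X_J=\sum_l\gamma_lb_lQ_{Jl}/\sum_l\gamma_lb_l$. Given $\gamma$ and the $Q_{jl}$, the denominator and each coordinate of the numerator have variance at most $|\gamma|^2$, by \eqref{eq:b}. Since $|\gamma|^2\to0$ in probability, $X_J\to q$ in probability. This completes Step 1.

Part (a) now follows. Keep the members of $\mathcal C$ as singletons, merge the other values, and apply Markov's inequality to \eqref{eq:C} with $\alpha$ small.

\emph{Step 2: given the observations, no index is likely to be marked.} Let $W_{jli}=G_{jli}/T_{ji}$. The vector $Q_{jl}$ is the normalization of $(X_{ji}W_{jli})_i$. So $\bar I_j=F(X_j,W_j)$ for a function $F$, and $W_j$ is independent of $T$. Moving $X_j$ within $\mathcal N$ changes each coordinate of $Q_{jl}$ by a factor of at most $e^{4\alpha}$, and hence changes $F$ by $O(\alpha)$. For every $x\in\mathcal N$, it follows that
\[
\PP\big(F(x,W_j)\ge t-\alpha\big)\,\PP(X_j\in\mathcal N)\le\PP\big(\bar I_j\ge t-O(\alpha)\big)\le e^{-w(\Lambda^*(q)-O(\alpha))}.
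\]
The last step is Chernoff's bound with $\Lambda^*(q)=t-\Lambda(v)$. By \eqref{eq:C}, for every $j$ and $T$,
\begin{equation}\label{eq:pi}
\PP(j\text{ is marked}\,|\,T)\le\pi_m,\qquad\text{where }\pi_m=m^{-\vartheta+O(\alpha)+o(1)}.
\end{equation}

\emph{Step 3: a modified experiment.} Fix the internal randomness of the procedure, and count its final answer as one more query. It then makes at most $k\le2m^{\vartheta-\varepsilon}$ queries. By Step 1, it suffices to show that it is unlikely to query a marked index.

The reply to a query $j$ is a function of row $j$ and the vector $\Gamma$, where $\Gamma_l=\sum_{j,i}G_{jli}$ is proportional to $\gamma_l$. The difficulty is that $\Gamma$ carries information about rows that have not been queried. Define
\[
\Gamma'_l=\sum_{j\notin\mathcal C}\sum_iG_{jli}+\sum_{j\in\mathcal C}\tau_j/w .
\]
In the \emph{modified run}, replies are computed with $\Gamma'$ in place of $\Gamma$. If necessary, we extend the procedure arbitrarily to such replies, within the same budget. Condition on $T$ and on the rows outside $\mathcal C$. Then $\Gamma'$ is fixed and the rows in $\mathcal C$ are independent. By \eqref{eq:pi}, each new query in the modified run is marked with conditional probability at most $\pi_m$.

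Let $\mathcal R$ be an independent uniformly random set of $\lceil\sqrt m\rceil$ indices. Let $\mathcal H$ be the event that the procedure queries an index that is marked or lies in $\mathcal R$. In the modified run, $\mathcal H$ has probability at most $k(\pi_m+2m^{-1/2})$, which tends to zero if $\alpha$ is small.

Put $\Omega=(T,\mathcal R,(G_j)_{j\notin\mathcal R})$. We can decide $\mathcal H$ by stopping the run at its first query in $\mathcal R$. So the indicator of $\mathcal H$ is a function of $(\Omega,\Gamma)$ in the real run, and the same function of $(\Omega,\Gamma')$ in the modified run. It remains to show that the total variation distance between the laws of these pairs tends to zero.

\emph{Step 4: the two runs are close.} Take $\alpha$ so small that $\EE|\mathcal C|\le m^{2/5}$ for large $m$. Then $\mathcal R\cap\mathcal C=\emptyset$ with probability tending to one. On this event, $y=\Gamma-\Gamma'$ is determined by $\Omega$. Its coordinates sum to zero, so $y=\sum_{l<w}y_l(\mathbf 1_l-\mathbf 1_w)$. Given $T$, each $y_l$ is a sum of independent centered terms, one for each $j\in\mathcal C$, bounded by $\tau_j$. By (D2),
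\[
\EE y_l^2\le\EE\sum_{j\in\mathcal C}\tau_j^2=nw(nw+1)\,\EE|\mathcal C|=O(w^2m^{2/5}).
\]

Fix $l<w$. Condition on $\mathcal R$ and on all of $G$ except the way in which each sum $G_{jl1}+G_{jw1}$, for $j\in\mathcal R$, is split between its two terms. This conditioning determines $\Omega$, and the splits are independent and uniform. So $\Gamma$ is a constant plus $V(\mathbf 1_l-\mathbf 1_w)$, where $V$ is log-concave with variance
\[
\sigma_l^2=\frac1{12}\sum_{j\in\mathcal R}(G_{jl1}+G_{jw1})^2 .
\]
By (L4), a shift by $y_l(\mathbf 1_l-\mathbf 1_w)$ changes the law of $\Gamma$ given $\Omega$ by at most $\EE[\min(1,|y_l|/\sigma_l)\,|\,\Omega]$. We have $\EE\sigma_l^2=|\mathcal R|/2$, and Chebyshev's inequality gives $\PP(\sigma_l^2<|\mathcal R|/4)=O(m^{-1/2})$. By the triangle inequality and translation invariance, the required distance is at most
\[
\PP(\mathcal R\cap\mathcal C\ne\emptyset)+O(wm^{-1/2})+O(w^2m^{1/5-1/4}).
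\]
This tends to zero, which proves (b).
\end{proof}

\section*{Appendix E: Proof of Proposition \ref{prop:theta}}
\begin{proof}
\emph{The bound $\theta_n\ge1/(n+1)$.} On vectors with coordinate sum zero, the covariance of $Q$ is the identity divided by $n(n+1)$. As $q\to q^0$, we therefore have $\Lambda^*(q)\sim n(n+1)|q-q^0|^2/2$, while $B(q)\sim n^2|q-q^0|^2/2$. So $\vartheta(q)\to1/(n+1)$.

\emph{The bound $\theta_n\le1/3$.} The function $\mathcal L(a)=\coth a-1/a$ is positive and increasing for $a>0$, and $\mathcal L'=1-\mathcal L^2-2\mathcal L/a$. For $g=3\mathcal L-a(1-\mathcal L^2)$, this gives $(a^2g)'=2a^3\mathcal L\mathcal L'\ge0$. We obtain the classical inequality
\begin{equation}\label{eq:lang}
3\mathcal L(a)\ge a\big(1-\mathcal L(a)^2\big).
\end{equation}
Let $q=\nabla\Lambda(\xi)$, so that $q$ is the mean of the law on $\Delta$ with density proportional to $e^{\ip\xi x}$. Suppose that $d=\xi_1-\xi_2>0$. Under this law, given $x_1+x_2=s$, the means of $x_1$ and $x_2$ are
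\[
\mu_1=\frac{a(1+\mathcal L(a))}{d},\qquad\mu_2=\frac{a(1-\mathcal L(a))}{d}=\frac1d\Big(1-\frac{2a}{e^{2a}-1}\Big),\qquad\text{where }a=\frac{ds}2 .
\]
By \eqref{eq:lang}, $\mu_1-\mu_2\ge\frac23d\,\mu_1\mu_2$. Both means increase with $s$, so their covariance is nonnegative. Taking expectations gives $q_1-q_2\ge\frac23d\,q_1q_2$. By symmetry, for all $i$ and $i'$,
\[
(\xi_i-\xi_{i'})(q_i-q_{i'})\le\tfrac32\big(1/q_{i'}-1/q_i\big)(q_i-q_{i'}).
\]
Summing over pairs gives $\ip\xi{q-q^0}\le\frac32\ip{\nabla B(q)}{q-q^0}$. The left side is the derivative of $\Lambda^*$ at $q$ in the direction $q-q^0$. Both $\Lambda^*$ and $B$ vanish at $q^0$, so integration along rays gives $\Lambda^*\le\frac32B$.

\emph{The bound $\theta_n\le2/\sqrt n$.} Put $\chi^2=n|q-q^0|^2$. Let $Y_1,\dots,Y_n$ be independent exponential variables with means $q_1,\dots,q_n$, and let $S=\sum_iY_i$. We bound $\Lambda^*(q)-B(q)$ in two ways. Both pass from the simplex to the cone over it, a device familiar from convex geometry \citep{klartag2018}.

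First, let $\nu$ be the law of $Y/S$ after the underlying measure is reweighted by $S$. It has mean $q$. Integrating out $S$ shows that its density relative to the uniform law is $e^{B(q)}(n/\sum_i(x_i/q_i))^{n+1}$. Put $\zeta=nS/\sum_i(Y_i/q_i)$. This variable is independent of $\sum_i(Y_i/q_i)$ and has the law of $n\ip qQ$. By Gibbs' variational inequality, $\Lambda^*(q)$ is at most the relative entropy of $\nu$. Hence
\[
\Lambda^*(q)-B(q)\le(n+1)\EE[S\log\zeta]=(n+1)\EE[\zeta\log\zeta]\le(n+1)\operatorname{Var}\zeta=\chi^2 .
\]

Second, fix $\xi$ and let $\Phi(s)=\log\int_{s\Delta}e^{\ip\xi x}dx_1\cdots dx_{n-1}$, which is concave by (L1). Let $h$ denote differential entropy. Gibbs' inequality conditionally on $S$, followed by Jensen's inequality, gives
\[
h(Y)-h(S)+\ip\xi q\le\EE\Phi(S)\le\Phi(1)=\Lambda(\xi)-\log(n-1)!\,.
\]
Now $h(Y)=n-n\log n-B(q)$ and $h(S)\le\frac12\log(2\pi e|q|^2)$. Also $(n-1)!\ge\sqrt{2\pi/n}\,n^ne^{-n}$. Taking the supremum over $\xi$ gives
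\[
\Lambda^*(q)-B(q)\le\tfrac12+\tfrac12\log(1+\chi^2),
\]
which is at most $\chi$ when $\chi\ge1$.

Together the two bounds give $\Lambda^*(q)-B(q)\le\min(\chi,\chi^2)$. The numbers $x_i=nq_i-1$ satisfy $\sum_ix_i=0$ and $\sum_ix_i^2=n\chi^2$. Since $x-\log(1+x)\ge x^2/(2+2|x|)$, we have $B(q)\ge n\chi^2/(2+2\sqrt n\chi)$. So $(\Lambda^*-B)/B\le(2+2\sqrt n)/n$, and
\[
\vartheta(q)\le\frac{2+2\sqrt n}{n+2+2\sqrt n}\le\frac2{\sqrt n}.
\]

\emph{Positivity, and the bound $\theta_n\ge1/(16\sqrt n)$.} Let $f$ be the density of $S$, and let $f_0(s)=n^ns^{n-1}e^{-ns}/(n-1)!$ be that density when $q=q^0$. With $\xi_i=-1/q_i$, a change of variables gives $f(s)/f_0(s)=\exp(B(q)+\Lambda(s\xi)+ns)$. Since $\Lambda^*(q)\ge-n-\Lambda(\xi)$,
\begin{equation}\label{eq:low}
\Lambda^*(q)-B(q)\ge\log\big(f_0(1)/f(1)\big).
\end{equation}
For $q\ne q^0$, the function $f/f_0$ is strictly convex. Both $s$ and $f(s)/f_0(s)$ have mean one under $f_0$. Jensen's inequality gives $f(1)<f_0(1)$, so $\vartheta(q)>0$.

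If $n<225$, then $1/(n+1)\ge1/(16\sqrt n)$ and we are done. Otherwise put $a=e^2/\sqrt n\le1/2$ and $q=(1-a)q^0+a\mathbf 1_1$. Then $f\le1/q_1\le1/a$, because $f$ is a convolution with the density of $Y_1$. Stirling's bound gives $f_0(1)\ge\sqrt n/e$. By \eqref{eq:low}, $\Lambda^*(q)-B(q)\ge1$. Moreover $B(q)\le-n\log(1-a)\le2na\le15\sqrt n$. Therefore $\vartheta(q)\ge1/(1+15\sqrt n)\ge1/(16\sqrt n)$.
\end{proof}

\end{document}
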